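\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Wall}{\mathcal{C}}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}

\title{Complexity of the Mean First Passage Time\\ between Two Periodic Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of computing the mean first passage time between periodic attractors is studied in the model where $N$ competing mode amplitudes descend a quartic potential under additive noise. The weak noise exponent of this time is set by a barrier $\Delta\U$. The coefficients are taken to be rational, and the system is assumed to have exactly two attractors, both given. It is found that the cost is governed by the number $\nu$ of negative eigenvalues of the coupling matrix. For $\nu=1$ the problem reduces to one dimension, and $\Delta\U$ is computed exactly in polynomial time. For $\nu=2$ comparing $\Delta\U$ with a threshold is PSPACE-complete, and it is PSPACE-hard to estimate $\Delta\U$ within a factor exponential in a power of the input length. For coefficients of order one and any fixed $\nu$, an additive error $\xi$ can be reached in time polynomial in the input length and $1/\xi$. When $\nu$ is unrestricted, it is PSPACE-hard even to tell $\Delta\U\le 2^{-N}$ from $\Delta\U\ge N^{-6}$.
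\end{abstract}

\section{Introduction}

Estimating the mean first passage time (MFPT) out of a meta-stable state is a basic task in reaction kinetics, in the theory of noisy maps \cite{talkner,reimann} and in stochastic search. For gradient dynamics and weak noise, both the exponent \cite{fw} and the prefactor \cite{begk} are known once the relevant saddle point has been identified. Priel \cite{priel}, following work on networks with feedback \cite{pkk}, treated periodic attractors in this way. In his model the amplitudes of two competing Fourier modes move in a quartic potential. The escape is reduced to a 1D valley, which gives $T\propto\tau^{-1}\exp(2\tau\Delta\U/\epsilon)$. He conjectured that such a reduction persists in higher dimension. He also left open how the escape time of a high dimensional system can be assessed, and mentioned the question of its complexity.

Barriers are known to be hard to compute in rugged landscapes. Middleton \cite{middleton} proved NP-completeness for interfaces in random media. Connectivity is PSPACE-hard for configuration spaces of mechanisms \cite{reif} and for solution sets of constraint systems \cite{hearn,gopalan}, also in an approximate sense \cite{hirahara}. So is finding the local optimum that is reached from a given start \cite{psy}. These results do not bound the number of local minima, or the number of directions in which the landscape fails to be convex. They leave open the setting for which rate theory is designed: two known states and a few known collective coordinates.

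In this paper that setting is resolved for the $N$-mode version of Priel's model. If the coupling matrix has $\nu$ negative eigenvalues, there are $\nu$ collective coordinates, linear in the mode intensities, that capture the barrier exactly. Priel's bistable system has $\nu=1$. It is shown that the 1D reduction then yields an efficient exact algorithm for every $N$, while a second coordinate already makes the problem as hard as any that can be solved with polynomial memory. The results are collected in table \ref{tab}. The main one is theorem \ref{thm:two}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
 & exact value, or relative error & inverse polynomial additive error\\ \hline\hline
$\nu=1$ & polynomial (theorem \ref{thm:easy}) & polynomial (theorem \ref{thm:easy})\\ \hline
$\nu\le\nu_0$, fixed $\nu_0\ge2$ & PSPACE-hard (theorem \ref{thm:two}) & polynomial (theorem \ref{thm:easy})\\ \hline
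$\nu$ unrestricted & PSPACE-hard (theorem \ref{thm:many}) & PSPACE-hard (theorem \ref{thm:many})\\ \hline
\end{tabular}
\caption{Cost of computing $\Delta\U$ for systems with coefficients of order one and exactly two attractors, both given.}
\label{tab}
\end{table}

Several ideas are taken from elsewhere. That few negative eigenvalues can make a quadratic program hard was shown, for minimization and NP-hardness, by Pardalos and Vavasis \cite{pv}. Planar landscapes were encoded in quadratic programs, with no bound on the number of negative eigenvalues, in \cite{fghs}. The folding in lemma \ref{lem:select} is the reflection construction of \cite{btn,kp}. Evaluating quantifiers by local gadgets follows \cite{hearn}, and encoding computations by paths in a planar grid follows \cite{allender,goldberg}.

\section{The Model}

The amplitudes $x_1,\dots,x_N$ of the modes obey
\begin{equation}\label{eq:sde}
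dx_i=\tau x_i\Big(g_i-\sum_j b_{ij}x_j^2\Big)dt+\sqrt{\epsilon}\,dw_i ,
\end{equation}
where the $w_i$ are independent Wiener processes. The gains $g_i$ are positive. The matrix $B=(b_{ij})$ is symmetric, with $b_{ij}\ge0$ and $b_{ii}>0$. For $N=2$ this is the continuous time form of the amplitude map of \cite{priel}. The drift is $-\tau\nabla\U$, where
\begin{equation}\label{eq:pot}
\U(x)=W(y)=\tfrac14\,y\cdot By-\tfrac12\,g\cdot y,\qquad y_i=x_i^2 .
\end{equation}
The sign of an amplitude is only a phase, so states are identified by their intensities $y\in\R_+^N$. The sublevel sets of $W$ in $\R_+^N$ are compact.

A system is called \emph{bistable} if $W$ has exactly two local minima $y^-$, $y^+$ on $\R_+^N$, both strict. These are its attractors. It is \emph{strictly bistable} if, moreover, both are linearly stable and every other fixed point is linearly unstable. It is \emph{normalized} if all $g_i$ and $b_{ii}$ lie in $[\frac12,2]$ and all $b_{ij}\le2$.

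The Hessian of $\U$ has entries $2\delta_{ij}\partial_iW+2x_ix_jb_{ij}$. Hence a point $y$ with support $S$ is a fixed point with no unstable direction exactly when
\begin{equation}\label{eq:semi}
\partial_iW(y)=0\ \ (i\in S),\qquad \partial_iW(y)\ge0\ \ (i\notin S),\qquad B_{SS}\succeq0 .
\end{equation}
Such a point will be called \emph{semistable}. Every local minimum is semistable. Linear stability means that the last two conditions hold strictly.

The \emph{barrier} of a function from one point to another is the infimum, over continuous paths joining them in its domain, of the supremum along the path, minus the value at the first point. Let $\Delta\U$ be the barrier of $W$ from $y^-$ to $y^+$. For a bistable system, the MFPT $T$ from $y^-$ to a small fixed neighborhood of $y^+$ obeys the classical Arrhenius law \cite[chapter 6]{fw}
\begin{equation}\label{eq:arrh}
\lim_{\epsilon\to0}\frac{\epsilon}{\tau}\ln T=2\,\Delta\U .
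\end{equation}
The problem is to compute this limit. The input consists of $g$, $B$, $y^-$ and $y^+$, as rational numbers written in binary, and its length is denoted by $\Lambda$. The number of negative eigenvalues of $B$ is denoted by $\nu$.

The following known facts are used.
\begin{enumerate}
\item[(a)] Deciding whether a fully quantified Boolean formula (QBF) is true is PSPACE-complete \cite{sm}.
\item[(b)] Whether two rational points lie in the same component of a set defined by polynomial inequalities can be decided in PSPACE \cite{canny}. Applied to $\{y\ge0:\ W(y)\le W(y^-)+E\}$, this puts the question ``$\Delta\U\le E$?'' in PSPACE for every system.
\item[(c)] Linear programs and convex quadratic programs can be solved exactly in polynomial time. In particular their optimal values have polynomial length \cite{schrijver,ktk}.
\item[(d)] Let $P=\{y\ge0:\ Ly=f\}$ be a nonempty polytope with integer data. A \emph{circuit} of $L$ is a nonzero vector of $\ker L$ with minimal support and coprime integer entries. Vertices and circuits have polynomial length. Every vector of $\ker L$ is a nonnegative combination of circuits whose nonzero entries have the same signs as its own. For $y\ge0$ one has Hoffman's bound $\dist(y,P)\le 2^{\rm poly}|Ly-f|$. If $v$ is the only minimizer of $c\cdot y$ on $P$, then for some $\mu$, which can be found by linear programming, $c+L^T\mu$ vanishes on the support of $v$ and is positive off it \cite{schrijver,rockafellar}.
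\end{enumerate}

\section{Passage between the two attractors}

The reduction to $\nu$ coordinates and the two algorithms are derived first. The hard systems with unrestricted $\nu$ are constructed next. The last two subsections, which do not depend on that construction, treat $\nu=2$.

\subsection{Collective coordinates}

Completing squares over the rationals gives, in polynomial time, a linear map $C:\R^N\to\R^\nu$ and a positive definite form $Q$ such that $W(y)+Q(Cy)$ is convex. The coordinates $s=Cy$ capture the barrier in the following sense.

\begin{lemma}\label{lem:reduce}
Let $W$ be continuous on a closed convex set $Y$, with compact sublevel sets, and let $W(y)+Q(Cy)$ be convex. Put
\[
F(s)=\min\{W(y):\ y\in Y,\ Cy=s\}.
\]
If $W(y^\pm)=F(Cy^\pm)$, the barrier of $W$ from $y^-$ to $y^+$ equals the barrier of $F$ from $Cy^-$ to $Cy^+$.
\end{lemma}

\begin{proof}
A path in $Y$ projects to a path along which $F\le W$. Conversely, take closely spaced points $s_l$ on a path in $CY$ and minimizers $y_l$ above them, starting with $y^-$ and ending with $y^+$. By convexity, on the segment $[y_l,y_{l+1}]$,
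\[
W\le\max\{F(s_l),F(s_{l+1})\}+\tfrac14Q(s_{l+1}-s_l).
\]
The last term tends to zero with the spacing.
\end{proof}

A local minimum of $W$ minimizes $W$ on its fiber $\{Cy=s\}$, because $W$ is convex there. The lemma therefore applies to the attractors.

Consider a bistable system with $\nu=1$, and write $Q(s)=\kappa s^2$. The function $F+\kappa s^2$ is convex and lower semicontinuous, so $F$ is continuous on the closed interval between $Cy^-$ and $Cy^+$. By the lemma, $\Delta\U=\max F-W(y^-)$, with the maximum taken over that interval. A local minimum of $F$ inside the interval would give a third local minimum of $W$. Thus $F$ is strictly unimodal. It can be evaluated by (c), so ternary search locates its maximizer $s^*$ to any polynomial number of digits in polynomial time.

If $s^*$ is an endpoint, the maximum is known. Otherwise the convex function $F+\kappa s^2$ touches $F(s^*)+\kappa s^2$ from below at $s^*$, so it has slope $2\kappa s^*$ there. This gives
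\[
F(s)+\kappa(s-s^*)^2\ge F(s^*)\qquad\text{for all }s .
\]
Two things follow. First, the search also gives $F(s^*)$ to any polynomial number of digits. Second, a minimizer $y^*$ of $W$ above $s^*$ minimizes $W+\kappa(Cy-s^*)^2$ on $\R_+^N$. It therefore solves $B_{SS}y_S=g_S$ on its support $S$, and $F(s^*)=-\frac14g\cdot y^*$. Since $B_{SS}$ is symmetric, this number is the same for all solutions of that linear system. It is thus a rational of polynomial length, and continued fractions recover it exactly.

Next let $\nu$ be fixed, let the system be normalized, and allow an error $\xi$. One has $W\le0$ on the segments from the origin to $y^\pm$, and $W\ge\frac18|y|^2-\sqrt N|y|$. So only paths in the box $[0,8N]^N$ matter. An approximate diagonalization of $B$ gives a rational quadratic $W'$, within $\xi/4$ of $W$ on the box, and a rational $\nu\times N$ matrix $C$ of polynomial norm, such that $W'+|Cy|^2$ is convex. Let $s$ run over a grid of mesh of order $\sqrt{\xi/\nu}$ that covers the image of the box. The functions $W_s=W'+|Cy-s|^2$ are convex, their number is polynomial in $N/\xi$, and $\min_sW_s$ is within $\xi/4$ of $W'$.

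A sublevel set of $\min_sW_s$ is a finite union of compact convex sets. Two of these meet exactly when the level is at least $\min_y\max\{W_s,W_{s'}\}$. This is the value of a convex quadratic program, because $W_s-W_{s'}$ is affine. The barrier of $\min_sW_s$ is thus found from a bottleneck path in a graph of polynomial size, and it is within $\xi$ of $\Delta\U$. The following has been obtained.

\begin{theorem}\label{thm:easy}
For bistable systems with $\nu=1$, $\Delta\U$ can be computed exactly in time polynomial in $\Lambda$. For normalized bistable systems with fixed $\nu$, it can be computed within an additive error $\xi$ in time polynomial in $\Lambda$ and $1/\xi$.
\end{theorem}

\subsection{The MFPT with many collective coordinates}

The aim is a landscape in which every state drains into one of two attractors, and in which the draining evaluates a formula.

Take a QBF built from quantifiers, binary gates $\wedge,\vee$ and literals. Each inner node of its syntax tree combines a first and a second \emph{operand} by an operation $\circ\in\{\wedge,\vee\}$. For a gate, the operands are its two children. For a quantifier, both operands are its only child, evaluated with the variable equal to $0$ and then to $1$. One more node, the \emph{top}, has the root as its single operand. Let $n$ be the number of nodes. It may be assumed that $n\ge5$.

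Each node has at most 19 states, linked by the following transitions, where $a,b,c\in\{0,1\}$:
\begin{align*}
\text{inner node: }\ &\st{idle}\to\st{ask}_1\to\st{got}_1(a)\to\st{clear}_1(a)\to\st{mid}(a)\to\st{ask}_2(a)\to\st{got}_2(a,b)\\
&\to\st{clear}_2(a\circ b)\to\st{done}(a\circ b)\to\st{erase}\to\st{idle},\\
\text{literal: }\ &\st{idle}\to\st{test}(c)\to\st{done}(c)\to\st{erase}\to\st{idle},\\
\text{top: }\ &\st{start}\to\st{ask}\to\st{got}(c)\to\st{clear}(c)\to\st{end}(c).
\end{align*}
Two states of a node are \emph{adjacent} if a transition links them. In addition, $\st{start}$ and $\st{end}(0)$ are declared adjacent. This pair is called the \emph{bridge}.

A configuration assigns a state to each node. It is \emph{legal} if it obeys the following constraints, each imposed on a node by one of its ancestors.
\begin{itemize}
\item In a state $\st{ask}$, the current operand is not in $\st{erase}$.
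\item In a state $\st{got}$ with last argument $c$, the current operand is in $\st{done}(c)$.
\item In a state $\st{clear}$, the current operand is in $\st{done}$, $\st{erase}$ or $\st{idle}$.
\item A child not covered by these three rules is in $\st{idle}$.
\item A literal in $\st{test}(c)$ has the value $c$. Here a variable equals $1$ if its quantifier is in a state $\st{ask}_2$, and $0$ otherwise.
\end{itemize}
Whatever the states of its ancestors, a node can meet all the constraints imposed on it, by being in $\st{idle}$ or in a suitable $\st{done}(c)$.

A \emph{move} is a transition of one node that leads from a legal configuration to a legal one. In a legal configuration, descend from the top through the operands that are being asked, and let $v$ be the first node that is not asking. All nodes off this chain are idle, except possibly the current operand of $v$. The constraints leave the following possibilities.
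\begin{itemize}
\item If $v$ is in $\st{done}$, the only move takes its parent to the matching state $\st{got}$.
\item If $v$ is in $\st{clear}$ and its operand is not idle, the only move advances that operand.
\item If $v$ is the top and is in $\st{end}(c)$, there is no move. Call this configuration $Z_c$.
\item In every other case, the only move advances $v$.
\end{itemize}

Let $r_v\in\{0,\dots,9\}$ be the number of transitions that $v$ needs to reach $\st{done}$ if its parent is asking for it, and to reach $\st{idle}$ otherwise. For the top, $r_v$ counts the transitions to $\st{end}$. A move of $v$ lowers $r_v$ by one, and otherwise affects only the numbers $r_u$ of its children. Hence every move lowers $\sum_v\eta_vr_v$, where $\eta_v=\eta\,100^{-{\rm depth}(v)}$ and $0<\eta\le1/100$.

The legal configurations and the moves therefore form two trees, with roots $Z_0$ and $Z_1$. By induction on the formula, an idle node that is asked arrives at $\st{done}(c)$, where $c$ is the value of its subformula. So the single legal configuration with the top in $\st{start}$ lies in the tree of $Z_1$ exactly when the QBF is true. The bridge joins this configuration to $Z_0$, and it joins the two trees exactly in that case.

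Now introduce one mode for each state of each node, so that $N\ge6n$. Let $\Sigma_v$ be the total intensity at node $v$, and put
\begin{equation}\label{eq:many}
V(y)=K\sum_v(\Sigma_v-1)^2+\sum_{i<j}J_{ij}y_iy_j,\qquad K=36n^5 .
\end{equation}
The symmetric coupling $J_{ij}$ is the sum of the following nonnegative terms.
\begin{itemize}
\item For two states of the same node $v$, it contains $\eta_v/100$ if they are adjacent, and $1$ otherwise.
\item For each constraint on a node $v$ that the pair violates, it contains a weight $w_v$. Here $w_v=4$ for a literal, and $w_v=4n+4+\sum_uw_u$ for an inner node with children $u$.
\item For a state of $v$ and a state of its parent, it contains $\eta_vr_v$. For the top, the child takes the place of the parent.
\end{itemize}
Then $w_v\le8n^2$ and $J_{ij}\le9n^2$. The constraints imposed \emph{by} a node $v$ other than the top have total weight at most $w_v-4$. Up to a constant, $V/4K$ has the form \eqref{eq:pot}, with $g_i=b_{ii}=1$ and $0\le b_{ij}\le2$.

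\begin{lemma}
The system \eqref{eq:many} is strictly bistable. Its attractors are the indicator vectors of $Z_0$ and $Z_1$.
\end{lemma}

\begin{proof}
At these two vectors all couplings between active modes vanish. Every inactive mode has a positive coupling to the active mode of its node. So \eqref{eq:semi} holds strictly.

Let $y$ be any semistable point. If two modes $i,j$ of one node were active, the quadratic part of $V$ would equal $-J_{ij}<0$ on $e_i-e_j$. So each node has at most one active mode. The first two conditions of \eqref{eq:semi} then show that it has exactly one, with intensity at most $1$ and at least $1-9n^3/2K=1-1/8n^2$. Thus $y$ defines a configuration. If $i$ is the active mode of a node $v$ and $j$ is another mode of $v$, then
\begin{equation}\label{eq:switch}
0\le\partial_jV-\partial_iV=J_{ij}y_i+\sum_{l\text{ not at }v}(J_{jl}-J_{il})y_l .
\end{equation}

Suppose that a constraint on $v$ is violated. Choose $j$ so that it meets all the constraints on $v$. The terms containing the numbers $r$ contribute at most $1$, so the right side of \eqref{eq:switch} is at most
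\[
1+(w_v-4)-w_v(1-1/8n^2)+1<0 .
\]
The configuration is therefore legal. If it has a move, say from $i$ to $j$ at $v$, the right side of \eqref{eq:switch} is at most $\eta_v(\frac1{100}-\frac12+\frac{18}{100})<0$. So the configuration is $Z_0$ or $Z_1$, and then \eqref{eq:semi} makes all the active intensities equal to $1$.
\end{proof}

At both attractors $V=0$. If the QBF is true, cross the bridge from $Z_0$ and follow the moves to $Z_1$, interpolating linearly. Along this path $V\le10n\eta$.

Conversely, suppose that $V<1/1600$ along some path between the attractors. Call a mode \emph{heavy} if its intensity exceeds $1/40$. At each point of the path $\Sigma_v>1/2$, so every node has a heavy mode. Also $J_{ij}<1$ for any two heavy modes. Hence every choice of one heavy mode per node is a legal configuration, and heavy modes of the same node are adjacent. All these choices lie in one component of the graph formed by the moves and the bridge. Being heavy is an open condition, so this component does not change along the path. It contains both $Z_0$ and $Z_1$, and the QBF is true.

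For a false QBF it follows that $\Delta\U\ge1/(6400K)\ge N^{-6}$. The number $\eta$ can be reduced without changing $N$, so fact (a) gives the following result.

\begin{theorem}\label{thm:many}
Fix an integer $p\ge1$. For normalized, strictly bistable systems with $g_i=b_{ii}=1$, it is PSPACE-hard to distinguish $\Delta\U\le2^{-N^p}$ from $\Delta\U\ge N^{-6}$.
\end{theorem}

\subsection{A landscape in the plane}

For $\nu=2$ the computation has to fit into the function $F$ of lemma \ref{lem:reduce}. The landscape will be a long, slightly tilted strip that carries branching walls. The attractors sit at its two lowest corners. The wall that starts between them reaches the far end at full height exactly when a formula is true. The walls have to be shaped so that they create no further local minimum.

\paragraph{Lanes.}
Take a QBF in prenex form, with variables $z_n,\dots,z_1$ from the outermost to the innermost, and quantifier-free part $\varphi$. Write true as $+1$ and false as $-1$. Identify an assignment with the integer $z=\sum_h2^{h-1}z_h$, and view it as a leaf of the binary evaluation tree. Put $c_h=+1$ if $z_h$ is existential and $c_h=-1$ if it is universal. A node of height $h$ is called \emph{decided} if its left child has the value $c_h$.

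Let $p$ be the power of two with $n<p\le2n$. For $z=0,1,\dots,2^n-1$ in turn, apply $p$ maps to a \emph{lane} $\lambda\in\{-n,\dots,n\}$.
\begin{itemize}
\item The first map sends $0$ to $\varphi(z)$ and fixes the other lanes.
\item Let $h$ be the position of the lowest zero digit of $z$. Each of the other $p-1$ maps adds $c_h$ to $\lambda$ if $\lambda\ne0$ and $-h\le c_h\lambda<h$, and fixes $\lambda$ otherwise. For $z=2^n-1$ these maps are the identity.
\end{itemize}
Together, the last $p-1$ maps send a lane with $0<|\lambda|\le h$ to $c_hh$ if it has the sign $c_h$, and to $0$ if it has the opposite sign. Altogether there are $M=p2^n$ maps $\pi_0,\dots,\pi_{M-1}$. For each of them, the displacements $\pi_b(\lambda)-\lambda$ lie all in $\{0,1\}$ or all in $\{0,-1\}$.

Start from $\lambda=0$. Just before the leaf $z$ is read, the lane is $c_{h'}h'$, where $h'$ is the height of the highest decided node that has $z$ in its right subtree. It is $0$ if there is no such node. This follows by induction on $z$. If $h'>h$, neither the lane nor that node changes. The case $h'=h$ cannot occur. In the remaining cases, the sign of the lane after the first map is the value of the subtree of height $h-1$ that ends at $z$, since an undecided node takes the value of its right child. The other maps then record whether the parent of this subtree is decided. The same argument at the last leaf shows that \emph{the final lane is positive if the QBF is true, and negative if it is false}.

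\paragraph{Walls.}
Let $\Wall\subset\Z^2$ contain, for every $b<M$ and every lane $\lambda$, the five points $(4b+e,\,4\lambda+d_e)$, $e=0,\dots,4$. Here
\[
d=(0,1,2,1,0),\qquad(0,1,2,3,4)\qquad\text{or}\qquad(0,-1,-2,-3,-4),
\]
according as $\pi_b(\lambda)-\lambda$ is $0$, $1$ or $-1$. Add a stem, formed by $(-2,0)$ and $(-1,1)$. Add also the points $(4M+1,4\lambda+1)$ for $\lambda>0$. All points $(i,j)\in\Wall$ have $i+j$ even, and
\begin{equation}\label{eq:rule}
(i,j-1),\ (i,j+1)\in\Wall\quad\Longrightarrow\quad(i+1,j)\in\Wall,\quad(i-1,j)\notin\Wall .
\end{equation}
Indeed, all heights in an even column $i$ are congruent to $i$ modulo $4$, apart from the single point of column $-2$. A pair as in \eqref{eq:rule} arises only in column $4b+3$, when a lane rises into a fixed lane, or in column $4b+1$, when a lane falls into a fixed lane. In both cases the two paths meet at $(i+1,j)$, and $j$ has the wrong residue for column $i-1$.

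By \eqref{eq:rule}, a point $(i,j)$ of $\Wall$ has at most one \emph{successor} $(i+1,j\pm1)$ in $\Wall$. It has one if $i<4M$. So $\Wall$ is a forest. The chain of successors that starts at the stem follows the lane that starts at $0$. It ends in column $4M+1$ if the QBF is true, and in column $4M$ if it is false.

Two points of $\Wall$ at a distance less than $\sqrt8$ differ, up to sign, by $(1,\pm1)$, $(0,2)$ or $(2,0)$. They belong to the same tree. In the first case one is the successor of the other, and in the second they share a successor. In the third, the successor of the left point has the right point as its successor.

\paragraph{The potential.}
Let $\rho\le10^{-4}/M$ be a power of $\frac12$, and put $r=\frac65$, $k=1+\rho^3$ and $H=4n+5$. The points $(ki,j)$ with $(i,j)\in\Wall$ are called \emph{centers}. On the rectangle
\[
\Rect=[-\tfrac52,\ 4Mk+r-\rho]\times[-H,H]
\]
define, for $s=(t,u)$,
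\begin{equation}\label{eq:F}
F(s)=\max\Big\{\max_{\text{centers }o}\big(r^2-|s-o|^2\big),\ -\dist(s,\rho^5\Z^2)^2\Big\}+\rho^2t-\rho^4u^2 .
\end{equation}
The second entry of the outer maximum is called the \emph{floor}. It lies in $[-\rho^{10},0]$, and its one-sided partial derivatives are at most $\rho^5$ in size. Put $Q(s)=t^2+(1+\rho^4)u^2$. Then $\phi=F+Q$ is a maximum of finitely many affine functions on $\Rect$. Let $s^\pm=(-\frac52,\pm H)$.

\begin{lemma}\label{lem:plane}
{\rm(i)} At $s^\pm$, the derivative of $F$ in every direction pointing into $\Rect$ is positive.

{\rm(ii)} Every other point of $\Rect$ either has a direction into $\Rect$ in which the derivative of $F$ is negative, or is the midpoint of a nondegenerate segment of $\Rect$ on which $\phi$ is affine.

{\rm(iii)} The barrier $\Delta F$ from $s^-$ to $s^+$ is at least $0.9$ if the QBF is true, and at most $6\rho$ if it is false.
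\end{lemma}

\begin{proof}
Call a center, or the floor, \emph{active} at $s$ if it attains the outer maximum in \eqref{eq:F}. A directional derivative of the maximum is the largest of the derivatives of its active terms.

(i) Only the floor is active at $s^\pm$, and its slopes are smaller than $\rho^2$ and $2H\rho^4$.

(ii) Active centers are at a common distance from $s$, which is at most $r+\rho$. So any two of them form one of the three kinds of close pair listed above. There are four cases.

\emph{Three or more centers are active.} Two of three such centers lie in columns of the same parity. By \eqref{eq:rule}, up to a translation and a reflection in $u$, the active set is
\[
\{(-k,0),(k,0),(0,1)\}\qquad\text{or}\qquad\{(0,1),(0,-1),(k,0)\}.
\]
In the first case $s=(0,-(k^2-1)/2)$. All the active centers lie at least $\rho^3$ above $s$, so the derivative of $F$ along $(0,-1)$ is at most $-2\rho^3+2H\rho^4<0$. In the second case $s=((k^2-1)/2k,\,0)$, and the derivative along $(-1,0)$ is at most $2\rho^3-\rho^2<0$. In both cases $s$ is interior to $\Rect$, and the floor is inactive because the common distance is close to $1$.

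\emph{One or two centers are active, and the floor is not.} If $s$ is interior, $\phi$ is affine near $s$ along a line, namely the bisector when there are two centers. The top and bottom edges are too far from the centers for this case to occur. Only the first center of the stem is within distance $r$ of the left edge. On the right edge only the last two columns matter. A center of column $4M$ is within distance $r$ of $s$ only if its height differs from $u$ by at most $\sqrt{2r\rho}$. The only other center that can then be within distance $r$ is its successor, which is strictly nearer. Centers of column $4M+1$ are at least $4$ apart. So on an edge exactly one center is active, $s$ is not a corner, and $\phi$ is affine along the edge near $s$.

\emph{The floor is active, and $s$ is on the left edge.} Then $|u|>1$. The derivative along $(0,\operatorname{sgn}u)$ is at most $\rho^5-2\rho^4<0$. This direction is allowed unless $s=s^\pm$.

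\emph{The floor is active, and $s$ is not on the left edge.} At most two centers are active, at a distance in $[r,r+\rho]$. It is claimed that one of the following three conditions holds for all the active centers $o=(o_1,o_2)$ at once:
\begin{equation}\label{eq:alt}
o_1\ge t,\qquad\text{or}\qquad o_2\ge u+\rho,\qquad\text{or}\qquad o_2\le u-\rho .
\end{equation}
The numerical values below are rounded. The corrections due to $\rho$ are smaller than $10^{-3}$.
\begin{itemize}
\item Suppose a single active center fails all three conditions. Then $t-o_1>r-\rho$, so $o$ is not in the last two columns and has a successor. The squared distance from $s$ to this successor is about $1.04<r^2$, which is impossible.
\item For a horizontal pair, $u$ differs from the common height by about $0.66$.
\item For a diagonal pair with heights $j$ and $j+1$, one has $u\approx j+\frac12\pm\sqrt{0.47}$. This lies outside $[j,j+1]$ by more than $0.1$.
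\item For a vertical pair, $t-o_1\approx\pm0.66$. With the plus sign, the common successor given by \eqref{eq:rule} would be nearer. So $o_1\ge t$.
\end{itemize}
This proves the claim. In the three cases of \eqref{eq:alt} take, respectively, $w=(-1,0)$, $(-1,-2/\rho)$ and $(-1,2/\rho)$. Take the first if no center is active. Then $w$ points into $\Rect$, and $(o-s)\cdot w\le0$ for every active center. The derivative of $F$ along $w$ is therefore at most
\[
-\rho^2+\rho^5+(2/\rho)(2H\rho^4+\rho^5)<0 .
\]

(iii) The tilt $\rho^2t-\rho^4u^2$ is smallest at $s^\pm$, where the floor vanishes, and it varies by less than $\rho$ on $\Rect$.

If the QBF is true, join the successive centers of the chain that starts at the stem. Extend this polygon horizontally to the left and right edges. It separates $s^-$ from $s^+$. Each of its points has squared distance less than $0.51$ from some center, so $F\ge F(s^-)+0.9$ on it.

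If the QBF is false, consider the closed discs of radius $r-2\rho$ about the centers. Let $D_1$ be the union of those in the tree of the stem, and $D_2$ the union of the others. These two sets are disjoint. The top, right and bottom edges join $s^-$ to $s^+$ while avoiding $D_1$. The left edge joins them while avoiding $D_2$. If neither of two disjoint closed subsets of a rectangle separates two points, then neither does their union (the Phragm\'en--Brouwer property \cite{wilder}). So some path from $s^-$ to $s^+$ avoids $D_1\cup D_2$. Along it, $F-F(s^-)\le r^2-(r-2\rho)^2+\rho\le6\rho$.
\end{proof}

\subsection{The MFPT with two collective coordinates}

The function $\phi$ has exponentially many pieces, and it has to be produced by polynomially many modes. Say that a convex function is \emph{described} if its epigraph is the projection of a system of rational linear inequalities that can be written down in polynomial time. Sums and maxima of polynomially many described functions are described, and affine substitutions are allowed.

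\begin{lemma}\label{lem:select}
Let $\I\subset\{0,\dots,2^m-1\}$ be given by a Boolean formula in the binary digits. There is a described function $\psi$ on $\R$ such that
\[
-\dist(t,\I)^2\ \le\ \psi(t)-t^2\ \le\ -\min\{4,\dist(t,\I)^2\}.
\]
\end{lemma}

\begin{proof}
Consider variables $p_l,q_l\ge0$, $l=1,\dots,m$, subject to
\[
\chi_0=0,\qquad p_l+q_l=\chi_{l-1}+2^{l-1},\qquad\chi_l=p_l-q_l .
\]
By induction $|\chi_l|\le2^l-1$, so $p_l+q_l\ge1$. Summing the identities $4p_lq_l=(\chi_{l-1}+2^{l-1})^2-\chi_l^2$ shows that $\chi_m^2+4\sum_lp_lq_l$ is an affine function of the variables. So is $I^2+\sum_lp_lq_l$, where $I=(\chi_m+2^m-1)/2$.

Let $\sigma_l=1$ if $p_l\ge q_l$, and $\sigma_l=-1$ otherwise. Put $e=\sum_l\min(p_l,q_l)$, so that $e\le2\sum_lp_lq_l$. Since
\[
\chi_l=\sigma_l\big(\chi_{l-1}+2^{l-1}-2\min(p_l,q_l)\big),
\]
one has $|I-i(\sigma)|\le e$, where $i(\sigma)$ is the integer with binary digits $(1+\sigma_m\cdots\sigma_l)/2$. Every sign vector occurs at a point with $e=0$.

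A parity of at most $m$ signs has a formula of size $O(m^2)$. So the condition $i(\sigma)\in\I$ has an $\{\wedge,\vee\}$-formula of polynomial size in the literals ``$\sigma_l=\pm1$''. Let $D$ bound its number of leaves. Give each subformula a variable in $[0,1]$, bounded above as follows: by $p_l$ for the literal $\sigma_l=1$, by $q_l$ for $\sigma_l=-1$, by the value for a constant, by each of the two inputs for $\wedge$, and by their sum for $\vee$. This defines a nonempty polytope. Let $\omega$ be the variable of the whole formula. The function
\[
J=I^2+\sum_lp_lq_l+1-\omega
\]
is affine on the polytope. For each $i\in\I$ there is a point with $(I,J)=(i,i^2)$.

At a point with $i(\sigma)\in\I$, one has $J-I^2\ge e/2\ge\dist(I,\I)/2$. At any other point, induction on the false subformulas gives $\omega\le De$, and hence $J-I^2\ge\omega/2D+1-\omega\ge1/2D$. In all cases
\[
J-I^2\ge\min\{1,\dist(I,\I)\}/2D .
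\]

To improve the constant, let $R$ be the least power of two with $R\ge8D$. If $R\ge2^m$, list $\I$ explicitly, as a set of at most $R$ residue classes with no free digit. In general, apply the construction to each residue class $i_0$ modulo $R$, by fixing the low digits. This does not enlarge the formula. Then replace $(I,J)$ by $(RI+i_0,\ R^2J+2Ri_0I+i_0^2)$, which multiplies $J-I^2$ by $R^2$. The result is a family of $R$ polytopes on which
\[
J-I^2\ge4\min\{1,\dist(I,\I)\},
\]
and each pair $(i,i^2)$ with $i\in\I$ is attained on one of them.

Let $\psi(t)$ be the maximum of $2tI-J$ over these polytopes. It is described, by linear programming duality, and the lower bound of the lemma is clear. For the upper bound, put $\alpha=|t-I|$, $\beta=\dist(I,\I)$ and $\delta=\min\{2,\dist(t,\I)\}$, so that $\delta\le\alpha+\beta$. Then
\[
t^2-(2tI-J)\ge\alpha^2+4\min\{1,\beta\}\ge\delta^2 .
\]
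The last step is clear if $\beta\ge1$ or $\alpha\ge\delta$. Otherwise it follows from $(\delta-\alpha)(\delta+\alpha)\le4\beta$.
\end{proof}

Fix a height $j$, and let $\I_j$ be the set of columns $0\le i<4M$ with $(i,j)\in\Wall$. Write $i=4b+e$ and $z=\lfloor b/p\rfloor$. Membership in $\I_j$ depends only on $e$, on whether $p$ divides $b$, on $\varphi(z)$, and on the position of the lowest zero digit of $z$. So it is given by a formula of polynomial size in the digits of $i$. Let $\psi_j$ be the function supplied by the lemma. Then
\[
k^2\psi_j(t/k)+2ju-j^2+r^2-|s|^2
\]
equals the maximum of $r^2-|s-o|^2$ over the corresponding centers, except where both are at most $r^2-4$, and hence below the floor. There are $O(n)$ heights, and only $O(n)$ centers in the remaining columns.

The floor is obtained from the same lemma, applied to $t$ and to $u$ after a shift and a rescaling, with $\I$ a full range of integers. The distance to $\I$ is then at most $\frac12$, so the two bounds coincide. It follows that \emph{$\phi$ is described}, in time polynomial in the size of the QBF and in $\log(1/\rho)$.

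It remains to turn this description into competing modes, without creating new attractors.

\begin{lemma}\label{lem:modes}
One can construct in polynomial time a strictly bistable system with $\nu=2$, $g_i=1$ and all $b_{ij}\in[\frac12,2]$, together with its attractors and a rational $\kappa>0$, such that $|\kappa\,\Delta\U-\Delta F|\le\rho$.
\end{lemma}

\begin{proof}
\emph{A polytope.} Put the description of $\phi$ on $\Rect$ in standard form. This gives $P=\{y\ge0:\ Ly=f\}$ with integer data, a vector $a$, and a linear map $C$ with rows $C_1,C_2$, such that $CP=\Rect$ and
\[
\phi(s)=\min\{a\cdot y:\ y\in P,\ Cy=s\}.
\]
Basic optimal solutions are bounded by $2^{\rm poly}$, uniformly in $s\in\Rect$. After adding a slack variable, it may therefore be assumed that one of the equations fixes $\sum_iy_i$. Then $P$ is a polytope. Multiply this equation by a large integer. The entries of $L^TL$ are then positive and within one percent of each other, and the same holds for $L^Tf$. Put $q(y)=a\cdot y-Q(Cy)$. Its minimum on the fiber above $s$ is $F(s)$.

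\emph{Breaking ties.} Let
\[
\tilde q(y)=q(y)+\theta\,C_1y+\theta^2C_2y+\sum_i\theta^{i+2}y_i .
\]
By (d), $\theta=2^{-\rm poly}$ can be chosen with two properties. First, $|\tilde q-q|\le\rho/4$ on $P$. Second, for every vertex $v$ and every circuit $z$, the number $\nabla\tilde q(v)\cdot z$ has the sign of the first nonzero entry of $(\nabla q(v)\cdot z,\ Cz,\ z)$. In particular it is nonzero.

A circuit $z$ is \emph{feasible} at $y$ if $z_i\ge0$ wherever $y_i=0$. Call a vertex $v$ \emph{stable} if $\nabla\tilde q(v)\cdot z>0$ for every circuit that is feasible at $v$. By the decomposition into circuits, this holds exactly when $v$ is the lexicographic minimizer on $P$ of
\[
y\mapsto(\nabla q(v)\cdot y,\ Cy,\ y).
\]
Put $s=Cv$. The minimum of the first entry on the fiber above $s'$ is $\phi(s')-\nabla Q(s)\cdot s'$. This is a convex function of $s'$, with the same directional derivatives at $s$ as $F$.

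If $v$ is stable, $s$ is the lexicographically first minimizer of this convex function. So $F$ has no direction of negative derivative at $s$. Nor is $s$ the midpoint of a segment on which $\phi$ is affine, since the whole segment would then consist of minimizers. Lemma \ref{lem:plane}(ii) gives $s=s^\pm$. Thus $v$ equals $y^\pm$, defined as the lexicographic minimizer of $(a\cdot y,\ y)$ on the fiber above $s^\pm$. Conversely, lemma \ref{lem:plane}(i) shows that $y^-$ and $y^+$ are stable vertices. They can be computed by linear programming.

\emph{The potential.} Each $y^\pm$ is the only minimizer of $\nabla\tilde q(y^\pm)\cdot y$ on $P$. Let $\mu^\pm$ be the multipliers given by (d), and let $\mu$ be an affine function on $\R^2$ with $\mu(s^\pm)=\mu^\pm$. On $\R_+^N$ define
\begin{equation}\label{eq:V}
V(y)=\tilde q(y)+\mu(Cy)\cdot(Ly-f)+K|Ly-f|^2 .
\end{equation}
Below, $G$ stands for various numbers of size $2^{\rm poly}$ that do not depend on $K$. Each requirement on $K$ has the form $K\ge G$, so $K$ can be given polynomial length.

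The quadratic part of $V$ is nonnegative on $\ker C$, which has codimension two. On $\ker L$ it equals $-Q(Cz)$, and $C$ maps $\ker L$ onto $\R^2$. So it has exactly two negative eigenvalues.

Up to a constant, $V$ has the form \eqref{eq:pot}, with $B=4KL^TL+O(G)$ and $g=4KL^Tf+O(G)$. For large $K$, rescaling each $y_i$ and dividing $V$ by a constant $\kappa$ therefore gives $g_i=1$ and $b_{ij}\in[\frac12,2]$. This rescaling preserves $\nu$ and the conditions \eqref{eq:semi}, so it is enough to study $V$.

At $y^\pm$ the gradient of $V$ is $\nabla\tilde q(y^\pm)+L^T\mu^\pm$. It vanishes on the support and is positive off it. The columns of $L$ in the support of a vertex are independent, so the Hessian on the support is positive definite for large $K$. Thus $y^-$ and $y^+$ are linearly stable.

\emph{No other semistable point.} Let $y$ be semistable, with support $S$. Suppose that a circuit $z$ is supported in $S$. The last condition of \eqref{eq:semi} gives $Cz=0$. Then $\nabla V(y)\cdot z$ equals $\nabla\tilde q(v)\cdot z$ for any vertex $v$, and is nonzero. This contradicts the first condition of \eqref{eq:semi}. So the columns of $L$ in $S$ are independent, and
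\begin{equation}\label{eq:indep}
|d|\le G|Ld|\qquad\text{for all $d$ supported in $S$.}
\end{equation}

By \eqref{eq:semi}, $\nabla V(y)\cdot(y'-y)\ge0$ for all $y'\ge0$. Taking $y'\in P$ gives $K|Ly-f|^2\le G(1+|y|^2)$. The equation for $\sum_iy_i$ gives $|y|\le G+|Ly-f|$. Together these yield
\begin{equation}\label{eq:resid}
|Ly-f|\le GK^{-1/2}.
\end{equation}
By (c), the distance from $f$ to the cone spanned by the columns in $S$ is either zero or at least $1/G$. For large $K$ it is therefore zero. So there is a vertex $v$ of $P$ supported in $S$, and \eqref{eq:indep} gives $|y-v|\le GK^{-1/2}$.

A circuit $z$ that is feasible at $v$ is also feasible at $y$, so $\nabla V(y)\cdot z\ge0$. Since $Lz=0$, this number differs from $\nabla\tilde q(v)\cdot z$ by at most $GK^{-1/2}$. The latter has size at least $1/G$, so it is positive. Hence $v$ is stable, and $v=y^\pm$.

Both $y$ and $v$ now satisfy \eqref{eq:semi}, so $(\nabla V(y)-\nabla V(v))\cdot(y-v)\le0$. This gives $K|L(y-v)|^2\le G|y-v|^2$. For large $K$, \eqref{eq:indep} forces $y=v$. The system is strictly bistable.

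\emph{The barrier.} By lemma \ref{lem:reduce}, the barrier of $q$ on $P$ is $\Delta F$. That of $\tilde q$ differs from it by at most $\rho/2$. Since $V=\tilde q$ on $P$, the barrier of $V$ on $\R_+^N$ is at most that of $\tilde q$ on $P$. Conversely, along a nearly optimal path for $V$ one has $V\le G$. This again gives $K|Ly-f|^2\le G(1+|y|^2)$, and hence \eqref{eq:resid}. Replace each point $y$ of the path by the nearest point $\bar y$ of $P$. The new path is continuous, and Hoffman's bound gives $\tilde q(\bar y)\le V(y)+GK^{-1/2}$. For large $K$ the last term is below $\rho/2$.
\end{proof}

By lemmas \ref{lem:plane}(iii) and \ref{lem:modes}, $\kappa\,\Delta\U\le7\rho$ if the QBF is false, and $\kappa\,\Delta\U\ge0.8$ if it is true. Choose $\log_2(1/\rho)$ to be a sufficiently large fixed multiple of the size of the QBF. The length $\Lambda$ of the resulting system is then at most a fixed power of $\log(1/\rho)$. Together with facts (a) and (b), and with $E=7\rho/\kappa$, this gives the main result.

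\begin{theorem}\label{thm:two}
Consider strictly bistable systems with $\nu=2$, equal gains $g_i=1$ and all couplings in $[\frac12,2]$, given together with their two attractors and a rational $E>0$. Deciding whether $\Delta\U\le E$ is PSPACE-complete. Moreover, there is a constant $\gamma>0$ such that it is PSPACE-hard to distinguish
\[
\Delta\U\le E\qquad\text{from}\qquad\Delta\U\ge2^{\Lambda^\gamma}E .
\]
By \eqref{eq:arrh}, the same holds for the exponent $\lim_{\epsilon\to0}(\epsilon/\tau)\ln T$ of the MFPT.
\end{theorem}

\section{Discussion}

The cost of evaluating the weak noise exponent of the MFPT was determined for bistable systems of competing modes. When the coupling matrix has a single negative eigenvalue, the barrier is the maximum of a 1D profile that can be evaluated directly. This is a precise sense in which the reduction of \cite{priel} extends to any number of modes. With two negative eigenvalues the barrier is still that of a planar function, which can be evaluated in polynomial time. Yet it cannot be estimated in polynomial time, even very roughly, unless ${\rm P}={\rm PSPACE}$.

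The difficulty does not come from a large number of traps, from an unknown ground state, or from unknown collective coordinates. The systems of theorem \ref{thm:two} have none of these features. What is hard is to decide whether a low pass leads to the other attractor.

This has a consequence for methods that represent the escape route by a chain of states. The height of a polygonal path with rational vertices can be computed in polynomial time. So, unless ${\rm NP}={\rm PSPACE}$, paths with a description of polynomial length cannot always come within a constant factor of the barrier, however they are found.

The scope of the results should be kept in mind. They concern the worst case, and the exponent of $T$ in the limit $\epsilon\to0$ for the gradient dynamics \eqref{eq:sde}. The hard couplings are specified with polynomially many digits. For $\nu=2$ the barriers are exponentially small compared with the couplings, and theorem \ref{thm:easy} shows that barriers of inverse polynomial size can be estimated efficiently at any fixed $\nu$. Theorem \ref{thm:many} reaches that size by letting $\nu$ grow. Nothing is claimed for random couplings, or for the special couplings produced by a single sigmoid unit \cite{pkk}. The typical cost for random couplings remains open.

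\end{document}
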